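# On Optimal Deterministic Rates for Uniformly Continuous Pseudocontractive Mappings and Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest residual that a deterministic method can guarantee with $N$ evaluations of a pseudocontractive mapping $T$, or of the operator of a monotone variational inequality, in an infinite-dimensional Hilbert space. The operator ($I-T$ in the first case) has an arbitrary known concave modulus of continuity $\omega$, and a solution lies within a known distance $R$ of the initial point. The optimal residual has the order of the root $\varepsilon$ of
$$\int_0^{R/\sqrt N}(\omega(s)-\varepsilon)_+\,\frac{ds}{s}=\varepsilon\sqrt N .$$
For common fixed points of any fixed number $M\ge2$ of such mappings, the optimal order is $\omega(R/\sqrt N)$. In particular, for $L$-Lipschitz pseudocontractive self-mappings of the unit ball with $L\ge2$, a fixed small residual costs on the order of $(\log L)^2$ evaluations for one mapping and $L^2$ evaluations for two.

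## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The solution set and the *residual* of its variational inequality are
$$\mathrm{VI}(C,A)=\{x\in C:0\in Ax+N_C(x)\},\qquad r_A(x)=\operatorname{dist}(0,Ax+N_C(x)).$$

A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. Since $\langle \nu,x-Tx\rangle\ge0$ for every $\nu\in N_C(x)$, we have
$$r_{I-T}(x)=\|x-Tx\|. \tag{1}$$
The fixed point problem for $T$ is therefore a special variational inequality.

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Every modulus satisfies
$$\omega(s)\min\{1,r/s\}\le\omega(r)\le\omega(s)\max\{1,r/s\},\qquad r,s>0. \tag{2}$$
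We say that $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$. Every uniformly continuous mapping on a convex set has a modulus.

Ishikawa [1] introduced a two-step iteration for a Lipschitz pseudocontractive self-mapping of a compact convex set. Zegeye and Shahzad [2] obtained strong convergence without compactness for one such mapping coupled with one variational inequality. Alghamdi, Shahzad and Zegeye [3] passed to finite families with the scheme
$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nT_nx_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)(a_nx_n+b_nT_ny_n+c_nGx_n).\end{aligned}\tag{3}$$
Here the $L$-Lipschitz pseudocontractions $T_n:C\to C$ are used cyclically, $f$ is a contraction, and the nonexpansive mapping $G$ encodes the variational inequalities. Their theorem requires $\lambda_n<1/(\sqrt{1+L^2}+1)$ and gives no rate.

Optimal rates are known in several special cases. For one nonexpansive mapping the optimal residual after $N$ evaluations has order $R/N$, where $R$ bounds the initial distance to a solution [4, 5]. For one monotone $L$-Lipschitz operator it has order $LR/N$ [6–8]. The lower bound in the latter result does not take into account that $T$ may map a bounded set into itself.

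For $\nu$-Hölder operators, Dang and Lan [9] obtained a residual $O(N^{-\nu/2})$, and Nemirovski [10] obtained $O(N^{-(1+\nu)/2})$ for the weaker gap criterion. For Lipschitz operators observed with random noise, recursive regularization gives bounds that are optimal up to logarithms [11, 12]. Recent complexity results treat higher-order smoothness [13] and $(L_0,L_1)$-Lipschitz operators [14]. We know of no matching bounds for a general modulus, or for the dependence on $L$ for self-mappings of a ball.

This leaves two questions. *What is the best rate permitted by a given degree of continuity? And what does it cost to pass from one mapping to a finite family?*

We answer both questions for deterministic methods in infinite dimension, with $\omega$ and $R$ known and the size of the family fixed. For real $\tau\ge1$, let $\varepsilon(\tau)$ be the positive root $\varepsilon$ of
$$\int_0^{R/\sqrt\tau}(\omega(s)-\varepsilon)_+\,\frac{ds}{s}=\varepsilon\sqrt\tau. \tag{4}$$
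For one mapping or one variational inequality, the optimal residual is $\varepsilon(N)$ up to constants independent of $\omega$, $R$ and $N$ (Theorem 12). For a family of two or more mappings it has order $\omega(R/\sqrt N)$ (Theorem 13). The corresponding numbers of evaluations can differ exponentially (Corollary 14 and Example 17).

The upper bound uses the inexact proximal point method [15] with geometrically decreasing parameters, a schedule suggested by [11, 12]. Its inner steps are anchored extragradient steps [7, 16], and we treat a modulus as a Lipschitz bound with an error, as in [17]. The sharp rate comes from the fact that the errors of different stages add in squares (Lemma 4).

The lower bound uses the resisting oracle technique of [18] and Minty's approach to extension theorems [19]. Its new ingredient is a Kirszbraun-type inequality for a kernel of exponential growth (Lemma 9). This inequality allows each new value of the operator to have a large component orthogonal to all earlier values.

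## 2. Preliminaries

We begin with two known results.

**Lemma 1** (see [20] and [21, Chapter 23]). *Let $A:C\to H$ be continuous and monotone. Then $B=A+N_C$ is maximal monotone. For $\lambda>0$, the resolvent $J_\lambda=(I+\lambda B)^{-1}:H\to C$ is firmly nonexpansive with fixed point set $\mathrm{VI}(C,A)$. If this set is nonempty, then $J_\lambda x\to P_{\mathrm{VI}(C,A)}x$ strongly as $\lambda\to\infty$.*

**Lemma 2** (see [22]). *Let $\Delta$ be the probability simplex of $\mathbb R^m$ and let $\psi:\Delta\to\mathbb R^m$ be continuous. Then there is $p\in\Delta$ such that $\psi_i(p)\ge\sum_jp_j\psi_j(p)$ for every $i$.*

In Lemmas 3–6, $A:C\to H$ is monotone with modulus $\omega$, and $B=A+N_C$. The first of them is the usual extragradient estimate.

**Lemma 3.** *Let $w\in H$, $x,z\in C$ and $\gamma>0$. Put $y=P_C(w-\gamma Ax)$ and $x^+=P_C(w-\gamma Ay)$. Then*
$$\|x^+-z\|^2\le\|w-z\|^2-\|w-y\|^2+\gamma^2\|Ay-Ax\|^2+2\gamma\langle Ay,z-y\rangle .$$

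*Proof.* The variational characterizations of the two projections give
$$\|x^+-z\|^2\le\|w-z\|^2-\|w-x^+\|^2+2\gamma\langle Ay,z-x^+\rangle,$$
$$0\le\|w-x^+\|^2-\|w-y\|^2-\|y-x^+\|^2-2\gamma\langle Ax,y-x^+\rangle .$$
Add these and use $2\gamma\langle Ay-Ax,y-x^+\rangle-\|y-x^+\|^2\le\gamma^2\|Ay-Ax\|^2$. □

**Lemma 4.** *Let $b\in Bz$, $u\in H$, $\lambda>0$ and $b'=(u-J_\lambda u)/\lambda$. Then*
$$\|b'\|^2\le\|b\|^2+\|u-z\|^2/\lambda^2.$$

*Proof.* Put $\xi=(u-z)/\lambda$. Since $b'\in B(u-\lambda b')$, monotonicity gives $\langle b'-b,b'-\xi\rangle\le0$. Equivalently, $\|b'-\frac12(b+\xi)\|\le\frac12\|b-\xi\|$. By the parallelogram law,
$$\|b'\|\le\tfrac12(\|b+\xi\|+\|b-\xi\|)\le(\|b\|^2+\|\xi\|^2)^{1/2}.\qquad□$$

For $u\in C$, $\lambda>0$, $m\ge4$ and an integer $n\ge1$, let $S(u;\lambda,m,n)$ denote the point $v_n$ generated from $v_0=u$ by
$$\begin{aligned}\alpha_i&=2/(i+m),\qquad w_i=\alpha_iu+(1-\alpha_i)v_i,\\ y_i&=P_C(w_i-\alpha_i\lambda Av_i),\qquad v_{i+1}=P_C(w_i-\alpha_i\lambda Ay_i).\end{aligned}\tag{5}$$

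**Lemma 5.** *If $s>0$, $G\ge\omega(s)$ and $m\ge4\max\{1,\lambda G/s\}$, then*
$$\|S(u;\lambda,m,n)-J_\lambda u\|^2\le\frac{m\|u-J_\lambda u\|^2+4\lambda^2G^2}{n}.$$

*Proof.* Put $z=J_\lambda u$ and $d_i=\|v_i-z\|^2$. By monotonicity and the inclusion $u-z-\lambda Az\in N_C(z)$,
$$2\lambda\langle Ay_i,z-y_i\rangle\le2\langle u-z,z-y_i\rangle\le\|u-y_i\|^2-\|u-z\|^2.$$
The function $w\mapsto\|w-z\|^2-\|w-y_i\|^2$ is affine, so Lemma 3 yields
$$d_{i+1}\le(1-\alpha_i)(d_i-\|v_i-y_i\|^2)+\alpha_i^2\lambda^2\|Ay_i-Av_i\|^2.$$
By (2), $\|Ay_i-Av_i\|^2\le G^2(1+\|v_i-y_i\|^2/s^2)$. Moreover $(\alpha_i\lambda G/s)^2\le\frac14\le1-\alpha_i$. Hence
$$d_{i+1}\le(1-\alpha_i)d_i+\alpha_i^2\lambda^2G^2.$$
Multiplying by $(i+m)(i+m-1)$ and summing gives
$$(n+m-1)(n+m-2)d_n\le(m-1)(m-2)d_0+4n\lambda^2G^2,$$
which implies the assertion. □

**Lemma 6.** *Let $b\in Bz$, $u\in C$ and $s,\eta>0$ satisfy $\|b\|\le\eta$, $\|u-z\|\le s$ and $\omega(s)\le\eta$. Then $\hat x=P_C(u-(s/\eta)Au)$ satisfies $\|\hat x-z\|\le3s$ and $r_A(\hat x)\le8\eta$.*

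*Proof.* With $\gamma=s/\eta$ we have $z=P_C(z-\gamma Az+\gamma b)$. Thus $\|\hat x-z\|\le s+\gamma\omega(s)+\gamma\|b\|\le3s$, and $\|\hat x-u\|\le4s$. The vector $(u-\hat x)/\gamma+A\hat x-Au$ belongs to $B\hat x$, and its norm is at most $4\eta+\omega(4s)\le8\eta$. □

The next two lemmas concern equation (4).

**Lemma 7.** *Equation (4) has a unique positive root, and $\varepsilon(\tau)<\omega(R/\sqrt\tau)$. The function $\tau\varepsilon(\tau)$ is nondecreasing. Multiplying $\omega$ by $c>0$ multiplies the root by $c$. Multiplying $R$ by $\theta\ge1$ multiplies it by at most $\theta$.*

*Proof.* Put $\rho=R/\sqrt\tau$. The left side of (4) is finite, continuous and nonincreasing in $\varepsilon>0$, and it is positive exactly when $\varepsilon<\omega(\rho)$. This proves the first assertion. Homogeneity in $\omega$ is clear. For $\varepsilon=\varepsilon(\tau)$ and $\theta\ge1$, inequality (2) gives
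$$\int_0^{\theta\rho}(\omega(s)-\theta\varepsilon)_+\frac{ds}s\le\theta\int_0^\rho(\omega(s)-\varepsilon)_+\frac{ds}s=\theta\varepsilon\sqrt\tau .$$
This proves the assertion about $R$. The right side equals $\theta^2\varepsilon\sqrt{\tau/\theta^2}$, and $\theta^2\varepsilon\ge\theta\varepsilon$, so we also get $\varepsilon(\tau/\theta^2)\le\theta^2\varepsilon(\tau)$ whenever $\theta^2\le\tau$. □

**Lemma 8.** *Let $\rho=R/\sqrt\tau$ and $\varepsilon=\varepsilon(\tau)$. There are finitely many pairs $(G_l,\sigma_l)$ with $G_l\ge\varepsilon$ and $0<\sigma_l\le\rho$ such that*
$$\sum_lG_l\min\{1,s/\sigma_l\}\le2\omega(s)\quad(s>0),\qquad\sum_lG_l\Big(1+\log\frac\rho{\sigma_l}\Big)\ge\varepsilon\sqrt\tau. \tag{6}$$

*Proof.* Let $\omega'$ be the right derivative and put $\mu(s)=\omega(s)-s\omega'(s)$. Then $\mu$ is nondecreasing and right continuous, and $0\le\mu\le\omega$. Take $(G_0,\sigma_0)=(\omega(\rho),\rho)$. For integers $1\le l\le\mu(\rho)/\varepsilon$, take
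$$G_l=\varepsilon,\qquad \sigma_l=\min\{s>0:\mu(s)\ge l\varepsilon\}.$$
Let $c(r)$ be the number of indices $l\ge1$ with $\sigma_l\le r$. Then $\varepsilon c(r)\le\mu(r)$ for all $r$, and $\varepsilon c(r)\ge\mu(r)-\varepsilon$ for $r\le\rho$. Since $(\omega(r)/r)'=-\mu(r)/r^2$ almost everywhere,
$$\sum_{l\ge1}\varepsilon\min\{1,s/\sigma_l\}=s\int_s^\infty\frac{\varepsilon c(r)}{r^2}\,dr\le s\int_s^\infty\frac{\mu(r)}{r^2}\,dr\le\omega(s).$$
The term $l=0$ is at most $\omega(s)$ by (2). This proves the first inequality.

For $s\le\rho$ we have $(\omega(s)-\varepsilon)_+\le\varepsilon c(s)+s\omega'(s)$. Integration against $ds/s$ gives
$$\varepsilon\sqrt\tau\le\sum_{l\ge1}\varepsilon\log(\rho/\sigma_l)+\omega(\rho),$$
which implies the second. □

We now come to the main inequality. For $y\ge0$ put
$$\varphi(y)=y^4e^{\sqrt y},\qquad\Phi_1(y)=\int_0^y\varphi(u)\,du,\qquad\Phi(y)=y+y^2+\Phi_1(y).$$

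**Lemma 9.** *Let $g,g'$ be independent copies of a random vector in $H$ with finitely many values. Put $v=\mathbb Eg$ and $V=\mathbb E\|g-v\|^2$. If $t\ge0$ and $t^2+8t\le V$, then*
$$\mathbb E\,\Phi(\|g-v\|^2+t^2)\le\tfrac12\,\mathbb E\,\Phi(\|g-g'\|^2). \tag{7}$$

*Proof.* The function $\varphi$ is convex and increasing. The function $\beta(y)=2y/(8+\sqrt y)$ is nondecreasing and satisfies
$$\varphi=\beta\varphi',\qquad \beta(y)\le\min\{y/4,\,2\sqrt y\}.$$
In particular, $\Phi_1(y)=\int_0^y\beta\varphi'\le\beta(y)\varphi(y)$.

We claim that for all $Y,Y',Z\ge0$,
$$\Phi_1(Z)\ge\Phi_1(Y)+\Phi_1(Y')+\varphi(Y)\big(Z-Y-\beta(Y')\big)+\varphi(Y')\big(Z-Y'-\beta(Y)\big). \tag{8}$$
By symmetry assume $Y'\le Y$. The case $Y=0$ is trivial. For $Y>0$, since $\varphi'$ is nondecreasing,
$$\begin{aligned}\Phi_1(Z)-\Phi_1(Y)-\varphi(Y)(Z-Y)&\ge\tfrac12\varphi'(Y)(Z-Y)_+^2\\&\ge\varphi(Y')(Z-Y)-\frac{\varphi(Y')^2}{2\varphi'(Y)}\\&\ge\varphi(Y')\big(Z-Y-\beta(Y)\big).\end{aligned}$$
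Convexity of $\varphi$ also gives
$$\varphi(Y)\beta(Y')\ge\big[\varphi(Y')+\varphi'(Y')(Y-Y')\big]\beta(Y')\ge\Phi_1(Y')+\varphi(Y')(Y-Y').$$
Adding these two inequalities proves (8).

To prove (7), we may assume that $v=0$ and, since $\Phi$ is increasing, that $V=t^2+8t$. Put
$$Y=\|g\|^2+t^2,\qquad Y'=\|g'\|^2+t^2,\qquad Z=\|g-g'\|^2.$$
Then $\mathbb E(Z\mid g)=\|g\|^2+V=Y+8t$ and $\mathbb EY=2t^2+8t$. If $t\le4$, then $\mathbb E\beta(Y)\le\frac14\mathbb EY\le4t$. If $t\ge4$, then $\mathbb E\beta(Y)\le2\sqrt{\mathbb EY}\le4t$. Taking expectations in (8), we obtain
$$\tfrac12\mathbb E\Phi_1(Z)-\mathbb E\Phi_1(Y)\ge\big(8t-\mathbb E\beta(Y)\big)\,\mathbb E\varphi(Y)\ge4t^9.$$

For the linear part of $\Phi$ we have $\frac12\mathbb EZ-\mathbb EY=-t^2$. For the quadratic part, expansion gives
$$\tfrac12\mathbb EZ^2=\mathbb E\|g\|^4+V^2+2\,\mathbb E\langle g,g'\rangle^2,$$
and therefore
$$\tfrac12\mathbb EZ^2-\mathbb EY^2\ge V^2-2Vt^2-t^4=64t^2-2t^4.$$
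Thus the right side of (7) exceeds the left side by at least $63t^2-2t^4+4t^9$, which is nonnegative. □

The following lemma constructs an operator while it is being evaluated.

**Lemma 10.** *Let $k\ge1$. Let $h_1,\dots,h_n\in H$ be orthonormal, put $h=h_1+\dots+h_n$, and let $q_1,\dots,q_n\in H$ satisfy $\langle q_i,h_j\rangle=0$ for $j\ge i$. Then there are vectors $g_1,\dots,g_n$ and a mapping $A:H\to H$ with the following properties.*

(i) *Each $g_i$ is a nonnegative combination of $h_1,\dots,h_i$ and can be chosen knowing only $k$, $q_1,\dots,q_i$ and $h_1,\dots,h_i$.*

(ii) *$\|g_i\|^2+8\langle g_i,h\rangle=k^2$ for $1\le i\le n$.*

(iii) *$Aq_i=g_i$ for $1\le i\le n$, and $A(-e^{12k}h)=0$.*

(iv) *$\|Ax\|\le k$ and $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y\in H$.*

*Proof.* Put $q_0=-e^{12k}h$ and $g_0=0$. We choose the $g_i$ inductively so that (i) and (ii) hold and
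$$\langle g_i-g_j,q_i-q_j\rangle\ge\Phi(\|g_i-g_j\|^2),\qquad i,j\ge0. \tag{9}$$
Note that (i) and (ii) imply $\|g_i\|\le k$.

Suppose that $g_0,\dots,g_{m-1}$ have been chosen. For a probability vector $p=(p_0,\dots,p_{m-1})$, put
$$v=\sum_ip_ig_i,\qquad X_i=\|g_i-v\|^2,\qquad V=\sum_ip_iX_i.$$
Let $t\ge t_0\ge0$ be defined by
$$t^2+8t=V+p_0k^2,\qquad t_0^2+8t_0=V,$$
and put $g(p)=v+th_m$. This vector depends continuously on $p$, and
$$\|g(p)\|^2+8\langle g(p),h\rangle=\sum_ip_i\big(\|g_i\|^2+8\langle g_i,h\rangle\big)+p_0k^2=k^2 .$$
In particular, $X_i+t^2=\|g(p)-g_i\|^2\le4k^2$.

Define
$$\psi_i(p)=\langle g(p)-g_i,q_m-q_i\rangle-\Phi(X_i+t^2),\qquad0\le i<m.$$
These functions involve $q_0$ only through its inner products with $h_1,\dots,h_m$, so they do not depend on later data. By (9) and Lemma 9,
$$\sum_ip_i\langle v-g_i,q_m-q_i\rangle=\tfrac12\sum_{i,j}p_ip_j\langle g_i-g_j,q_i-q_j\rangle\ge\sum_ip_i\Phi(X_i+t_0^2). \tag{10}$$
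The number $\langle h_m,q_m-q_i\rangle$ equals $e^{12k}$ for $i=0$ and vanishes for $1\le i<m$. Since $\Phi$ is convex, it follows that
$$\sum_ip_i\psi_i(p)\ge p_0te^{12k}-\Phi'(4k^2)(t^2-t_0^2).$$
From $(t-t_0)(t+t_0+8)=p_0k^2$ we get $t^2-t_0^2\le p_0tk^2/4$. Using $k\le e^{k-1}$, we also have
$$\tfrac14k^2\Phi'(4k^2)=\tfrac14k^2(1+8k^2+256k^8e^{2k})\le67k^{10}e^{2k}\le e^{12k}.$$
Hence $\sum_ip_i\psi_i(p)\ge0$ for every $p$. By Lemma 2, some $p$ satisfies $\psi_i(p)\ge0$ for all $i$. Taking $g_m=g(p)$ completes the induction.

It remains to extend the data. Let $D$ be the convex hull of $g_0,\dots,g_n$, which is compact. By Zorn's lemma there is a maximal set $\Gamma\subset H\times D$ which contains all $(q_i,g_i)$ and in which any two elements satisfy the inequality in (9). Fix $x\in H$ and consider the closed sets
$$\{g\in D:\langle g-a,x-y\rangle\ge\Phi(\|g-a\|^2)\},\qquad(y,a)\in\Gamma.$$
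Any finitely many of them intersect. Indeed, (10) holds for the corresponding pairs with $0$ in place of $t_0$, so Lemma 2 applies with $g(p)=v$. By compactness all these sets have a common point $g$, and maximality gives $(x,g)\in\Gamma$.

Since $\Phi(y)\ge y$, the set $\Gamma$ is the graph of a mapping $A:H\to D$ satisfying (iii) and (iv). □

## 3. Main Results

Fix a modulus $\omega$ and a number $R>0$. We first give the algorithm.

**Theorem 11.** *Let $A:C\to H$ be monotone with modulus $\omega$, and let $x_0\in C$ lie within distance $R$ of a point of $\mathrm{VI}(C,A)$. Given $\tau\ge1$ and $K\ge1200$, put $\varepsilon=\varepsilon(\tau)$ and*
$$s_j=\frac{R}{2^j\sqrt\tau},\qquad G_j=\max\{\omega(s_j),\varepsilon\},\qquad\lambda_j=\frac{R}{4^j\varepsilon},$$
$$m_j=4\max\Big\{1,\frac{\lambda_jG_j}{s_j}\Big\},\qquad n_j=\Big\lceil\frac{K\sqrt\tau\,G_j}{\varepsilon}\Big\rceil.$$
*Let $\ell\ge1$ be the least integer with $2^\ell\ge\sqrt\tau$ and $\omega(s_\ell)\le2\varepsilon$. Starting from $u_0=x_0$, compute*
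$$\begin{aligned}u_{j+1}&=S(u_j;\lambda_j,m_j,n_j),\qquad0\le j\le\ell,\\ \hat x&=P_C\Big(u_{\ell+1}-\frac{s_\ell}{2\varepsilon}Au_{\ell+1}\Big).\end{aligned}\tag{11}$$
*This takes at most $19K\tau$ evaluations of $A$, and $r_A(\hat x)\le16\,\varepsilon(\tau)$.*

*Proof.* Splitting the integral in (4) over the intervals $[s_j,s_{j-1}]$ gives
$$\sum_{j\ge1}(G_j-\varepsilon)\le\frac{\varepsilon\sqrt\tau}{\log2}\le\tfrac32\varepsilon\sqrt\tau .$$
Thus at most $\frac32\sqrt\tau$ indices $j\ge1$ satisfy $\omega(s_j)>2\varepsilon$. The minimality of $\ell$ then gives $\ell\le\frac52\sqrt\tau$. Consequently
$$G_0\le2G_1\le5\varepsilon\sqrt\tau,\qquad\sum_{j=0}^\ell G_j\le9\varepsilon\sqrt\tau. \tag{12}$$
The number of evaluations is $1+2\sum_jn_j\le1+18(K+1)\tau\le19K\tau$.

Put
$$z_j=J_{\lambda_j}u_j,\qquad b_j=\frac{u_j-z_j}{\lambda_j}\in Bz_j,\qquad\xi_j=\frac{\|u_{j+1}-z_j\|}{\lambda_j}.$$
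We prove by induction that $\|b_j\|\le2\varepsilon$ for $j\le\ell$. Firm nonexpansiveness gives $\|b_0\|\le R/\lambda_0=\varepsilon$. Note that $\lambda_jG_j/s_j=2^{-j}\sqrt\tau\,G_j/\varepsilon$. Whenever $\|b_j\|\le2\varepsilon$, Lemma 5 therefore gives
$$\xi_j^2\le\frac{4m_j\varepsilon^2+4G_j^2}{n_j}\le\frac{20\,\varepsilon G_j}{K\sqrt\tau}+\frac{16\,\varepsilon^2}{2^jK}. \tag{13}$$
By (12), the right sides of (13), for $0\le j\le\ell$, sum to at most $212\,\varepsilon^2/K$. Since $\lambda_j=4\lambda_{j+1}$, Lemma 4 gives $\|b_{j+1}\|^2\le\|b_j\|^2+16\xi_j^2$. If the claim holds up to an index $j<\ell$, then
$$\|b_{j+1}\|^2\le\Big(1+\frac{16\cdot212}{K}\Big)\varepsilon^2\le4\varepsilon^2 .$$
This completes the induction and also shows that
$$\|u_{j+1}-z_j\|\le4^{-j}R\sqrt{212/K},\qquad0\le j\le\ell. \tag{14}$$
In particular, $\|u_{\ell+1}-z_\ell\|\le4^{-\ell}R\le s_\ell$. Lemma 6 with $s=s_\ell$ and $\eta=2\varepsilon$ finishes the proof. □

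To state optimality we specify the competing methods. A *deterministic method with $N$ evaluations* knows $C$, $x_0\in C$, $\omega$, $R$ and $N$. At each step it evaluates one of the unknown mappings at one point of $C$, both chosen as arbitrary functions of the earlier answers. After at most $N$ steps it returns a point $\hat x\in C$. All other computations, including projections onto $C$, are free.

Let
$$\mathcal E_M(N)=\sup_{C,x_0}\ \inf_{\text{methods}}\ \sup_{T_1,\dots,T_M}\ \max_{j}\|\hat x-T_j\hat x\|.$$
Here the $T_j:C\to C$ are pseudocontractive, each $I-T_j$ has modulus $\omega$, and a common fixed point lies within distance $R$ of $x_0$. Define $\mathcal V(N)$ in the same way for the residual $r_A(\hat x)$ and the operators $A$ of Theorem 11.

**Theorem 12.** *Let $H$ be infinite-dimensional. For every modulus $\omega$, every $R>0$ and every integer $N\ge1$,*
$$10^{-9}\,\varepsilon(N)\le\mathcal E_1(N)\le\mathcal V(N)\le10^6\,\varepsilon(N).$$
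*The lower bound already holds for $C=H$ and $x_0=0$.*

*Proof.* The middle inequality follows from (1).

*Upper bound.* If $N\ge22800$, apply Theorem 11 with $K=1200$ and $\tau=N/22800$. By Lemma 7 the residual is at most $16\cdot22800\,\varepsilon(N)$.

If $N<22800$, apply Lemma 6 with $u=x_0$, a solution $z$ within distance $R$, $b=0$, $s=R$ and $\eta=\omega(R)$. This takes one evaluation. By (12) with $\tau=1$ and Lemma 7, the residual is at most
$$8\omega(R)\le40\,\varepsilon(1)\le40N\varepsilon(N)\le10^6\varepsilon(N).$$

*Lower bound.* Fix a method for $C=H$ and $x_0=0$. We may assume that it makes exactly $N$ evaluations. Put
$$n=N+1,\qquad \rho=R/\sqrt n,\qquad \varepsilon=\varepsilon(n).$$
Take the pairs $(G_l,\sigma_l)$ of Lemma 8 for $\tau=n$, and set
$$k_l=1+\tfrac1{12}\log(\rho/\sigma_l),\qquad c_0=\tfrac12e^{-12}.$$

Denote the evaluation points by $q_1,\dots,q_N$ and the output by $q_n$. When the method produces $q_i$, choose a unit vector $h_i$ orthogonal to $q_1,\dots,q_i$ and $h_1,\dots,h_{i-1}$. For each $l$, let $g_i^l$ be the vector supplied by Lemma 10 for the parameter $k_l$ and the points $e^{12}q_j/\sigma_l$, $j\le i$. Give the method the answer
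$$Tq_i=q_i-c_0\sum_l\frac{G_l}{k_l}\,g_i^l.$$
This is possible by Lemma 10(i).

Let $A_l$ be the mappings of Lemma 10 obtained after $n$ steps, and define
$$Ax=c_0\sum_l\frac{G_l}{k_l}\,A_l\Big(\frac{e^{12}x}{\sigma_l}\Big),\qquad T=I-A.$$
Then $A$ is monotone and $T$ agrees with all the answers. By Lemma 10(iv) and (6),
$$\|Ax-Ay\|\le c_0\sum_l\frac{G_l}{k_l}\min\Big\{2k_l,\frac{e^{12}\|x-y\|}{\sigma_l}\Big\}\le\omega(\|x-y\|).$$
Since $e^{12k_l}=e^{12}\rho/\sigma_l$ for every $l$, we have $A(-\rho h)=0$, and $\|\rho h\|=R$. Thus $T$ is admissible.

The vectors $g_n^l$ have nonnegative coordinates in the orthonormal system $h_1,\dots,h_n$, so there is no cancellation in $Aq_n$. We distinguish two cases.

*Case 1.* Some $l$ satisfies $\|g_n^l\|^2\ge k_l^2/2$. Then $\|Aq_n\|\ge c_0G_l/\sqrt2\ge c_0\varepsilon/\sqrt2$.

*Case 2.* Every $l$ satisfies $\|g_n^l\|^2<k_l^2/2$. Lemma 10(ii) gives $\langle g_n^l,h\rangle\ge k_l^2/16$. By (6),
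$$\sqrt n\,\|Aq_n\|\ge\langle Aq_n,h\rangle\ge\frac{c_0}{16}\sum_lG_lk_l\ge\frac{c_0}{192}\,\varepsilon\sqrt n .$$

In both cases $\|q_n-Tq_n\|\ge c_0\varepsilon(N+1)/192$. Lemma 7 gives $\varepsilon(N+1)\ge\varepsilon(N)/2$, and $c_0/384>10^{-9}$. □

For a family of mappings the answer is different.

**Theorem 13.** *Let $H$ be infinite-dimensional. For every modulus $\omega$, every $R>0$ and all integers $M\ge2$ and $N\ge1$,*
$$\tfrac16\,\omega(R/\sqrt N)\le\mathcal E_M(N)\le16\sqrt M\,\omega(R/\sqrt N).$$
*The lower bound already holds for $C=H$ and $x_0=0$.*

*Proof.* *Upper bound.* Let $x^*$ be a common fixed point with $\|x_0-x^*\|\le R$. If $N\le M$, return $x_0$. Its residuals are at most $\omega(R)\le\sqrt M\,\omega(R/\sqrt N)$.

Otherwise put $m=\lfloor N/(M+1)\rfloor\ge N/(3M)$ and $s=4R/\sqrt{3m}$. Starting from $x=x_0$, perform at most $m$ rounds as follows. Evaluate all the $T_j$ at $x$, and return $x$ if all residuals are at most $4\omega(s)$. If not, choose $A=I-T_j$ with $\|Ax\|>4\omega(s)$, put
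$$\gamma=s/\|Ax\|,\qquad y=P_C(x-\gamma Ax),\qquad x^+=P_C(x-\gamma Ay),$$
and replace $x$ by $x^+$.

We have $\|x-y\|\le s$ and $(x-y)/\gamma-Ax\in N_C(y)$. By (1), $\|Ay\|\le\|x-y\|/\gamma+\omega(s)$. Hence $\|Ax\|\le\|x-y\|/\gamma+2\omega(s)$, which implies $\|x-y\|\ge s/2$. Lemma 3 with $w=x$ now gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{s^2}4+\frac{s^2}{16}=\|x-x^*\|^2-\frac{R^2}m .$$
If no round stops, the last point equals $x^*$, and we return it. In either case the residuals are at most $4\omega(s)\le16\sqrt M\,\omega(R/\sqrt N)$.

*Lower bound.* By adding identity mappings, it suffices to treat $M=2$. Put $n=N+1$ and $\chi(t)=\min\{1,t_+\}$. For $u\in\mathbb R^n$ define
$$\theta=(\max_iu_i-1)_+,\qquad U_0=0,\qquad U_i=\max_{j\le i}(u_j-\theta)_+,\qquad p_i=U_i-U_{i-1}.$$
Then $p_i\ge0$ and $\sum_ip_i=U_n=\chi(\max_iu_i)$. Also $u_i-U_i\le\theta$, with equality when $p_i>0$, and $U_n=1$ when $\theta>0$. If primes denote the quantities belonging to another vector $u'$, it follows that
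$$\sum_i(u_i-U_i)p_i'\le\theta=\sum_i(u_i-U_i)p_i .$$
Interchanging $u$ and $u'$ and adding, we get
$$\langle u-u',p-p'\rangle\ge\sum_i(U_i-U_i')(p_i-p_i')=\tfrac12\big(\|p-p'\|^2+(U_n-U_n')^2\big). \tag{15}$$

For orthonormal vectors $h_0,\dots,h_n$ and $x\in H$, take $u_i=1-\langle x,h_0+h_i\rangle$ and set
$$A_1x=-\sum_{i=1}^np_i(h_0+h_i),\qquad A_2x=\chi(\langle x,h_0\rangle)\,h_0 .$$
Inequality (15) says that $\langle A_1x-A_1y,x-y\rangle\ge\frac12\|A_1x-A_1y\|^2$. The range of $A_1$ has diameter at most $\sqrt2$. Thus both mappings are monotone and satisfy $\|A_jx-A_jy\|\le2\min\{1,\|x-y\|\}$. Both vanish at $h_1+\dots+h_n$. With $\rho=R/\sqrt n$, inequality (2) shows that the mappings
$$T_jx=x-\tfrac12\omega(\rho)A_j(x/\rho),\qquad j=1,2,$$
form an admissible pair.

Fix $h_0$. When the method produces its $i$th point $q_i$, the output being $q_n$, choose $h_i$ orthogonal to $q_1,\dots,q_i$ and $h_0,\dots,h_{i-1}$. At $x=q_i/\rho$ we then have $u_i=\dots=u_n$, so $p_j=0$ for $j>i$. The answer is therefore independent of the later choices.

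At $x=q_n/\rho$, with $t=\langle x,h_0\rangle$, we have $u_n=1-t$. Hence
$$\|A_1x\|\ge U_n\ge1-\chi(t),\qquad \|A_2x\|=\chi(t).$$
One of the two residuals is thus at least $\omega(\rho)/4\ge\omega(R/\sqrt N)/6$. □

Taking a truncated linear modulus in Theorems 12 and 13 gives the optimal rates for Lipschitz self-mappings of a ball.

**Corollary 14.** *Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space, and let $L\ge2$. Consider $M$ pseudocontractive $L$-Lipschitz mappings $C\to C$ with a common fixed point. The best maximal residual that a deterministic method can guarantee with $N$ evaluations has order*
$$\min\Big\{1,\frac{\log(1+L/\sqrt N)}{\sqrt N}\Big\}\quad\text{if }M=1,\qquad\quad\min\Big\{1,\frac L{\sqrt N}\Big\}\quad\text{if }M\ge2.$$
*The constants depend only on $M$.*

*Proof.* Let $\omega_L(s)=\min\{Ls,1\}$. Put $x=L/\sqrt N$ and $\mu=\min\{x,1\}$. For $\omega=\omega_L$ and $R=1$, equation (4) reads
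$$\int_0^x(\min\{u,1\}-\varepsilon)_+\frac{du}u=\varepsilon\sqrt N .$$
The integral is at most $\mu+(\log x)_+\le2\log(1+x)$. If $\varepsilon<\mu/4$, its part over $u\ge\mu/2$ is at least $\frac14(\mu+(\log x)_+)\ge\frac14\log(1+x)$. Since $\varepsilon<1$ and $\mu\ge\min\{1,\log(1+x)\}$, the root lies between $\frac14$ and $2$ times the first expression in the statement. The second expression is $\omega_L(1/\sqrt N)$.

If $T:C\to C$ is $L$-Lipschitz, then $I-T$ has modulus $4\omega_L$. This gives the upper bounds.

For the lower bounds, let $A:H\to H$ be monotone with modulus $\omega_L/4$ and with a zero $x^*$ satisfying $\|x^*\|\le\frac14$. Let $Q$ be the projection onto $\frac34C$, and put $T=Q-A$. Since $\|Ay\|\le\frac14$ for all $y$, the mapping $T$ sends $C$ into $C$. It is pseudocontractive, has Lipschitz constant at most $1+L/4\le L$, and fixes $x^*$.

Let $y\in C$ and $w=y-Qy$. If $w\ne0$, then $\|y\|>\frac34$ and
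$$\|y-Ty\|\big(\|y\|+\tfrac14\big)\ge\langle w+Ay,y-x^*\rangle\ge\|w\|\big(\|y\|-\tfrac14\big).$$
So in all cases $\|w\|\le2\|y-Ty\|$, and hence $\|Ay\|\le3\|y-Ty\|$.

One evaluation of $A$ supplies one evaluation of $T$. Applying this construction to each member of a family, we turn any method for the ball into a method on $H$ for the modulus $\omega_L/4$ and $R=\frac14$, with at most three times the residual. The lower bounds follow from Theorems 12 and 13 and Lemma 7. □

For a power modulus we obtain the sharp dependence on both $N$ and the exponent.

**Corollary 15.** *Let $H$ be infinite-dimensional and let $\omega(s)=Ls^\nu$ with $L>0$ and $0<\nu\le1$. Then $\mathcal E_1(N)$ and $\mathcal V(N)$ are within absolute constant factors of*
$$\frac{LR^\nu}{N^{\nu/2}\,(1+\nu\sqrt N)}.$$
*For fixed $M\ge2$, the quantity $\mathcal E_M(N)$ has order $LR^\nu N^{-\nu/2}$.*

*Proof.* Write $\varepsilon(N)=y\,\omega(R/\sqrt N)$ with $0<y<1$. Equation (4) becomes $y(1+\nu\sqrt N)=1+y\log y$, and the right side lies in $[1-1/e,1]$. Apply Theorems 12 and 13. □

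Letting $K$ grow in Theorem 11, as slowly as we wish, also gives strong convergence to the nearest solution.

**Corollary 16.** *Under the hypotheses of Theorem 11, let $\hat x_i$ be the output of (11) for parameters $\tau_i\to\infty$ and $K_i\to\infty$. Then $\hat x_i\to P_{\mathrm{VI}(C,A)}x_0$ strongly.*

*Proof.* Let $x^*=P_{\mathrm{VI}(C,A)}x_0$. In each run, $\|z_j-x^*\|\le\|u_j-x^*\|$. Together with (14) and Lemma 6, this gives
$$\|\hat x-x^*\|\le\|J_{R/\varepsilon(\tau)}x_0-x^*\|+\tfrac43R\sqrt{212/K}+3R/\sqrt\tau .$$
Lemma 7 shows that $\varepsilon(\tau)\to0$, so the conclusion follows from Lemma 1. □

## 4. Example and Remarks

The next example treats a class of mappings that need not satisfy any Hölder condition.

**Example 17.** Let $H$ be infinite-dimensional, $R=1$ and $a>0$. Let $\omega(s)=(\log(1/s))^{-a}$ for $0<s\le e^{-a-1}$, and let $\omega$ be constant for larger $s$. For large $N$, put $u_0=\frac12\log N$ and $\varepsilon(N)=U^{-a}$. Equation (4) becomes
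$$\int_{u_0}^U\big((U/u)^a-1\big)\,du=\sqrt N .$$
This forces $U\ge N^{1/(2+2a)}$. The integral is therefore asymptotic to $aU/(1-a)$ if $a<1$, to $U\log U$ if $a=1$, and to $U^au_0^{1-a}/(a-1)$ if $a>1$. Theorems 12 and 13 give the orders in Table 1, with constants depending on $a$.

**Table 1.** Optimal residuals as $N\to\infty$.

| Exponent | One mapping | Two mappings |
|---|---|---|
| $0<a<1$ | $N^{-a/2}$ | $(\log N)^{-a}$ |
| $a=1$ | $N^{-1/2}\log N$ | $(\log N)^{-1}$ |
| $a>1$ | $N^{-1/2}(\log N)^{1-a}$ | $(\log N)^{-a}$ |

Thus a residual $\delta$ costs polynomially many evaluations in $1/\delta$ for one mapping, but $\exp(\Theta(\delta^{-1/a}))$ evaluations for two.

**Remark 18.** Corollary 14 concerns the class of mappings used in scheme (3). A fixed small residual costs on the order of $(\log L)^2$ evaluations for one mapping and $L^2$ evaluations for two. Polynomial dependence on $L$ can therefore be avoided for a single pseudocontractive self-mapping of the ball, while no deterministic method avoids it for the finite families considered in [3].

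**Remark 19.** The lower bounds use only that $\dim H\ge2N+3$. The operators constructed in Theorems 12 and 13 are finite sums of inverse strongly monotone mappings. Both theorems therefore remain true if the pseudocontractions are also assumed to be strict, with an unspecified constant.

**Remark 20.** The rates concern residuals, not distances to a solution. We have not optimized the absolute constants or determined the sharp dependence on $M$. We make no claim about lower bounds for randomized methods, or about upper bounds when $\omega$ or $R$ is unknown.
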